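\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\def\R{\mathbb R}\def\C{\mathbb C}\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\bd}{bd}\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf $k$-Center Problems and the Illumination of Finite Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} How many centers must be added to a $k$-center problem before its radius has to decrease? For every Minkowski gauge in $\R^d$ and finite demand sets, the answer is given by one integer $\iota$: the least number of directions that suffices to illuminate each finite subset of the boundary of the unit ball. Multiplying the number of centers by $\iota$ always decreases a positive optimal radius, and one center fewer need not. We describe $\iota$ by lexicographic orders and thereby characterize the gauges whose 2-center solution sets are always compact. We then compare $\iota$ with the illumination number $I$ of Hadwiger's covering problem and with its fractional version $I^*$. For every convex body, $I^*\le\iota\le I\le 1+d+\dots+d^{\iota-1}$. The exponential dependence on $\iota$ is necessary: for each fixed $n\ge3$ there are bodies with $\iota\le n$ and $I\ge d^{\,n-2-o(1)}$ as $d\to\infty$, and there are bodies with $\iota=O(d^{1/3})$ and $I\ge 2^{cd^{1/3}}$.}

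\section{Introduction and Preliminaries}

Let $F\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior. Suppose that $0\in\inte F$, and let $\rho_F(x)=\inf\{t\ge0\mid x\in tF\}$ be the Minkowski gauge of $F$. For a set $A=\{a_1,\dots,a_m\}$ of distinct demand points, the \emph{generalized $k$-center problem} is
\begin{equation}\label{P}
\min\Big\{\max_{a\in A}\ \min_{1\le\ell\le k}\rho_F(x_\ell-a)\ \Big|\ (x_1,\dots,x_k)\in\R^{dk}\Big\}.
\end{equation}
We write $v_k(A)$ for its optimal value and $S_k^F(A)$ for its solution set. The same formula, with an infimum, defines $v_k(A)$ for any nonempty compact set $A$.

Long, Nam, Sharkansky and Yen \cite[Theorems 2.2 and 2.7]{LNSY} proved that $S_k^F(A)$ is nonempty for finite $A$, and that for $m>k\ge2$,
\begin{equation}\label{crit}
S_k^F(A)\text{ is compact}\iff v_k(A)<v_{k-1}(A).
\end{equation}
They asked whether $S_2^F(A)$ is always compact. They found that this is so on the line and for the Euclidean norm, but not for the maximum norm in the plane. Long \cite{Long} has extended \eqref{crit} to constrained centers. These criteria concern one demand set at a time, and they leave open which gauges behave like the Euclidean norm. For $k=1$, the gauges whose solution is always unique are characterized in \cite{GJR}.

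Behind this question lies a classical problem of convex geometry. A vector $u$ \emph{illuminates} a point $x\in\bd F$ if $x-tu\in\inte F$ for some $t>0$. (The customary definition uses $-u$, which changes nothing below.) For $Z\subset\bd F$, let $I(F,Z)$ be the least number of vectors that together illuminate all points of $Z$. The \emph{illumination number} $I(F)=I(F,\bd F)$ is also the least number of smaller positive homothets of $F$ that cover $F$. It is at least $d+1$, with equality for smooth bodies, and the conjecture of Hadwiger and Boltyanski asserts that $I(F)\le2^d$; see \cite{Had,Bol} and the survey \cite{BK}. The \emph{fractional illumination number} $I^*(F)$ of Nasz\'odi \cite{Nas1} is the infimum of the total masses of Borel measures on the unit sphere that give mass at least $1$ to the directions illuminating each boundary point. He proved $I^*(F)\le2^d$ for centrally symmetric bodies and conjectured it for all bodies; see also \cite{AS}.

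Problem \eqref{P} involves only finitely many demand points, and this leads to a third number.

\begin{definition}
The \emph{finite illumination number} of a convex body $F$ is
$$\iota(F)=\max\{I(F,Z)\mid Z\subset\bd F\text{ finite}\}.$$
\end{definition}

We have not found this number in the literature. It differs from $I(F)$ already for the Euclidean ball, where $\iota=2$ and $I=d+1$. Thus illumination does not obey a compactness principle like the de Bruijn--Erd\H os theorem for graph colorings \cite{BE}. The present paper shows that $\iota(F)$ governs problem \eqref{P}, and it measures how badly the compactness principle can fail. We prove that every convex body in $\R^d$ satisfies
\begin{equation}\label{main}
I^*(F)\ \le\ \iota(F)\ \le\ I(F)\ \le\ 1+d+\dots+d^{\,\iota(F)-1}.
\end{equation}
In particular, Hadwiger's conjecture for $d$-dimensional polytopes implies Nasz\'odi's conjecture for all $d$-dimensional bodies. We also construct bodies showing that, for fixed $\iota\ge3$ and large $d$, the exponent in \eqref{main} can be lowered by at most one. The same construction shows that $I(F)$ is not bounded by any polynomial in $d$ and $\iota(F)$, nor by any polynomial in $d$ and $I^*(F)$. We do not prove either conjecture.

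Section~2 treats the optimal values and the solution sets of \eqref{P}. Section~3 contains the proof of \eqref{main}, and Section~4 the construction. Concluding remarks are made in Section~5.

Throughout, $\la\cdot,\cdot\ra$ and $\|\cdot\|$ are the Euclidean inner product and norm. The set of unit outer normals of $F$ at $x\in\bd F$ is denoted by $N_F(x)$, and $x$ is \emph{regular} if this set is a singleton. A vector $u$ is \emph{positive on} a set $C$ if $\la\nu,u\ra>0$ for all $\nu\in C$. We use three standard facts:
\begin{itemize}[itemsep=0ex]
\item $u$ illuminates $x$ if and only if $u$ is positive on $N_F(x)$;
\item the set $\{(x,\nu)\mid x\in\bd F,\ \nu\in N_F(x)\}$ is compact;
\item the points illuminated by $u$ form a relatively open subset of $\bd F$.
\end{itemize}
Every unit vector is a normal at some boundary point. Two points with opposite normals cannot be illuminated by one vector, so $\iota(F)\ge2$. The numbers $I^*$, $\iota$ and $I$ do not change under translations of $F$.

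\section{Global Optimal Solutions}

In this section, we determine for each gauge how long the sequence $v_1(A)\ge v_2(A)\ge\cdots$ can stay constant. The first lemma is the familiar passage from covering to illumination.

\begin{lemma}\label{lem:cover}
Let $Z\subset F$ be nonempty and compact, and let $j\ge1$. Then $v_j(-Z)<1$ if and only if $I(F,Z\cap\bd F)\le j$.
\end{lemma}
\begin{proof}
The cost $\rho_F(x+z)$ of serving $-z$ from $x$ is less than $1$ exactly when $z+x\in\inte F$. If $z\in\bd F$, this implies that $-x$ illuminates $z$, which proves the necessity.

Conversely, let $u_1,\dots,u_j$ illuminate $Z\cap\bd F$. The relatively open sets
$$Z_t=\{z\in Z\mid z-tu_\ell\in\inte F\text{ for some }\ell\}$$
increase as $t\downarrow0$, and their union is $Z$. By compactness, $Z_t=Z$ for some $t>0$. Hence the centers $-tu_1,\dots,-tu_j$ have cost less than $1$.
\end{proof}

\begin{theorem}\label{thm:plateau}
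Let $\iota=\iota(F)$ and $k\ge1$.
\begin{enumerate}
\item If $A$ is finite and $v_k(A)>0$, then $v_{\iota k}(A)<v_k(A)$.
\item There is a finite set $A$ with $v_{\iota k-1}(A)=v_k(A)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take an optimal solution $(x_1,\dots,x_k)$, put $r=v_k(A)$, and let $A_\ell=\{a\in A\mid\rho_F(x_\ell-a)\le r\}$. The finite set $r^{-1}(x_\ell-A_\ell)$ lies in $F$. By Lemma~\ref{lem:cover}, each nonempty $A_\ell$ satisfies $v_\iota(A_\ell)<r$. These sets cover $A$, so $v_{\iota k}(A)<r$.

(b) Choose a finite set $Z\subset\bd F$ with $I(F,Z)=\iota$. Then $v_1(-Z)\le1$, while $v_{\iota-1}(-Z)\ge1$ by Lemma~\ref{lem:cover}. Let $A$ consist of $k$ translates of $-Z$, so far apart that no center serves two of them at cost at most $1$. Clearly $v_k(A)\le1$. A solution of cost less than $1$ needs $\iota$ centers for each translate, so $v_{\iota k-1}(A)\ge1$.
\end{proof}

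\begin{remark}\label{rem:region}
By Lemma~\ref{lem:cover}, the demand region $A=-F$ has $v_1(A)=1$ and needs exactly $I(F)$ centers to obtain a smaller value. For each of its finite subsets, $\iota(F)$ centers are enough. So the gap between $\iota(F)$ and $I(F)$ is the effect of replacing this region by finitely many demand points.
\end{remark}

The definition of $\iota(F)$ refers to all finite subsets of $\bd F$. We now replace it by a condition on $F$ alone. For an ordered orthonormal basis $E$, let $P(E)$ be the set of nonzero vectors whose first nonzero coordinate in $E$ is positive. This set is convex, and $\R^d\setminus\{0\}$ is the disjoint union of $P(E)$ and $-P(E)=P(-E)$. Such sets are the semispaces of Hammer \cite{Ham}. The next lemma is known, and we include its short proof.

\begin{lemma}\label{lem:lex}
\begin{enumerate}
\item Every convex set $C$ with $0\notin C$ is contained in some $P(E)$.
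\item If $C\subset P(E)$ is compact, then some vector is positive on $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose a unit vector $e_1$ with $\la\nu,e_1\ra\ge0$ on $C$, and apply induction on the dimension to $C\cap e_1^\perp$. For (b), note that $\conv C$ is a compact subset of $P(E)$, and separate it strictly from $0$.
\end{proof}

We say that $x\in\bd F$ is \emph{compatible} with $E$ if $N_F(x)\subset P(E)$.

\begin{theorem}\label{thm:flags}
The number $\iota(F)$ is the least $n$ for which there are ordered orthonormal bases $E_1,\dots,E_n$ such that every boundary point of $F$ is compatible with one of them.
\end{theorem}
\begin{proof}
Suppose that such bases exist, and let $Z\subset\bd F$ be finite. The normals at the points of $Z$ compatible with $E_i$ form a compact subset of $P(E_i)$. By Lemma~\ref{lem:lex}(b), one vector illuminates all these points. Hence $\iota(F)\le n$.

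Now let $n=\iota(F)$. For each finite $Z\subset\bd F$, choose vectors $u_1(Z),\dots,u_n(Z)$ that illuminate $Z$. On the family of finite subsets of $\bd F$, take an ultrafilter $\mathcal U$ that contains $\{Z\mid Z\supset Z_0\}$ for every finite $Z_0$. Put
$$C_i=\big\{\nu\in\R^d\ \big|\ \{Z\mid\la\nu,u_i(Z)\ra>0\}\in\mathcal U\big\}.$$
Each $C_i$ is convex and does not contain $0$, so $C_i\subset P(E_i)$ for some basis $E_i$. Given $x\in\bd F$, the $n$ families $\{Z\mid u_i(Z)\text{ illuminates }x\}$ cover $\{Z\mid x\in Z\}$, which belongs to $\mathcal U$. So one of them belongs to $\mathcal U$, and for this index $i$ we have $N_F(x)\subset C_i$.
\end{proof}

We can now answer the question of \cite{LNSY} for all gauges and all numbers of centers.

\begin{theorem}\label{thm:two}
The following properties of $F$ are equivalent:
\begin{enumerate}
\item $S_2^F(A)$ is compact for every finite set $A$ with at least two points.
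\item $\iota(F)=2$.
\item There is an ordered orthonormal basis $E$ such that, for every $x\in\bd F$, the set $N_F(x)$ lies entirely in $P(E)$ or entirely in $-P(E)$.
\end{enumerate}
For $k\ge3$ and every $F$, there is a set $A$ with more than $k$ points such that $S_k^F(A)$ is not compact.
\end{theorem}
\begin{proof}
If $m=2$, then $S_2^F(A)$ is finite. If $\iota(F)=2$ and $m>2$, then $v_2(A)<v_1(A)$ by Theorem~\ref{thm:plateau}(a). If $\iota(F)\ge3$, Theorem~\ref{thm:plateau}(b) gives a set with $v_2(A)=v_1(A)>0$, and hence with $m>2$. By \eqref{crit}, (a) and (b) are equivalent.

Property (c) implies (b) by Theorem~\ref{thm:flags}. Conversely, (b) yields bases $E_1,E_2$ as in that theorem. Since every unit vector is a normal, $P(E_1)\cup P(E_2)=\R^d\setminus\{0\}$. This forces $P(E_2)=-P(E_1)$, and (c) follows.

Finally, let $k\ge3$. Then $\iota(F)(k-1)-1\ge k$. So Theorem~\ref{thm:plateau}(b), applied with $k-1$ in place of $k$, gives $v_k(A)=v_{k-1}(A)>0$, and \eqref{crit} applies again.
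\end{proof}

\begin{example}
Every smooth body satisfies (c) with any basis, which contains the two affirmative results of \cite{LNSY}. Smoothness is not necessary. The intersection of two unit discs with distinct centers and overlapping interiors satisfies (c), with the first basis vector parallel to the line through its two corners. Strict convexity is not sufficient. Any two vertices of a Reuleaux triangle have opposite normals, so $\iota\ge3$ for this body.
\end{example}

The next corollary identifies the worst gauge in each dimension.

\begin{corollary}\label{cor:poly}
For a polytope $P$ one has $\iota(P)=I(P)$. Moreover, in $\R^d$,
$$\max_F\iota(F)=\max\{I(P)\mid P\text{ a $d$-dimensional polytope}\}.$$
Thus Hadwiger's conjecture holds for $d$-dimensional polytopes if and only if $v_{2^d}(A)<v_1(A)$ for every gauge in $\R^d$ and every finite set $A$ with at least two points.
\end{corollary}
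\begin{proof}
Vectors that illuminate the vertices of $P$ illuminate its whole boundary, so $\iota(P)=I(P)$. Given a finite set $Z\subset\bd F$, take a $d$-dimensional polytope $P$ with $Z\subset P\subset F$. A vector that illuminates $z\in Z$ in $P$ also does so in $F$. Hence $I(F,Z)\le I(P)$. The last assertion follows from Theorem~\ref{thm:plateau}.
\end{proof}

In particular, no polyhedral gauge in dimension $d\ge2$ has property (a) of Theorem~\ref{thm:two}.

\section{From Finite Sets to the Whole Boundary}

In this section, we prove \eqref{main}. The inequality $\iota(F)\le I(F)$ is obvious. The other two rest on Theorem~\ref{thm:flags}.

\begin{theorem}\label{thm:upper}
Every convex body $F\subset\R^d$ satisfies $I(F)\le1+d+\dots+d^{\,\iota(F)-1}$.
\end{theorem}
\begin{proof}
Put $h_0=0$ and $h_n=1+dh_{n-1}$. By Theorem~\ref{thm:flags}, it suffices to prove the following claim: \emph{if $Z\subset\bd F$ is compact and each of its points is compatible with one of $n$ given bases, then $I(F,Z)\le h_n$.} For $n=0$ the set $Z$ is empty. Let $n\ge1$, and assume the claim for $n-1$.

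Let $E=(e_1,\dots,e_d)$ be the last of the bases. Put $L_j=\operatorname{span}\{e_j,\dots,e_d\}$ and $L_{d+1}=\{0\}$. We construct compact sets $Z=Z_{d+1}\supset Z_d\supset\dots\supset Z_1$ and vectors $w_{d+1}=0,w_d,\dots,w_1$ such that
\begin{equation}\label{inv}
I(F,Z\setminus Z_j)\le(d+1-j)h_{n-1},\qquad w_j\text{ is positive on }N_F(x)\cap L_j\text{ for all }x\in Z_j.
\end{equation}
This is trivial for $j=d+1$. Suppose that \eqref{inv} holds for $j+1$, and consider the compact set
$$M=\{\nu\in L_j\mid \nu\in N_F(x)\text{ for some }x\in Z_{j+1},\ \la\nu,e_j\ra\ge0\}.$$
If $\nu\in M$ and $\la\nu,e_j\ra=0$, then $\nu\in L_{j+1}$, and so $\la\nu,w_{j+1}\ra>0$. Therefore $e_j$ is positive on the compact set $\{\nu\in M\mid\la\nu,w_{j+1}\ra\le0\}$. It follows that $w_j=\lambda e_j+w_{j+1}$ is positive on $M$ for large $\lambda$. Fix such a $\lambda$, and put
$$Y=\{x\in Z_{j+1}\mid\la\nu,w_j\ra\le0\text{ for some }\nu\in N_F(x)\cap L_j\}.$$
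This set is compact. A normal $\nu$ as in its definition lies outside $M$, so $\la\nu,e_j\ra<0$ and $\nu\notin P(E)$. Thus every point of $Y$ is compatible with one of the other $n-1$ bases. By the induction hypothesis, $h_{n-1}$ vectors illuminate $Y$. Remove from $Z_{j+1}$ the relatively open set that they illuminate. The remaining set $Z_j$ is compact and satisfies \eqref{inv}.

Since $L_1=\R^d$, the vector $w_1$ illuminates $Z_1$. Hence $I(F,Z)\le dh_{n-1}+1=h_n$.
\end{proof}

\begin{corollary}\label{cor:upper}
If $F$ has the properties in Theorem~\ref{thm:two}, then $I(F)=d+1$. If $d\ge2$ and $\iota(F)\le d/\log_2d$, then $I(F)\le2^d$.
\end{corollary}

Thus Theorem~\ref{thm:upper} is exact for $\iota=2$, where it extends the classical value $d+1$ from smooth bodies to all bodies whose 2-center solution sets are always compact. For fractional illumination, nothing is lost in passing to the whole boundary.

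\begin{theorem}\label{thm:frac}
Every convex body $F$ satisfies $I^*(F)\le\iota(F)$. Consequently, if $I(P)\le2^d$ for all $d$-dimensional polytopes, then $I^*(F)\le2^d$ for all convex bodies $F\subset\R^d$.
\end{theorem}
\begin{proof}
Put $n=\iota(F)$ and fix $0<c<1/n$. Call a continuous function $f\colon\bd F\to[0,1]$ \emph{admissible} if the set $\{f>0\}$ is illuminated by a single unit vector. We claim that some convex combination $\sum_s\lambda_sf_s$ of admissible functions exceeds $c$ everywhere. If so, placing mass $\lambda_s/c$ at the vector associated with $f_s$ gives $I^*(F)\le1/c$, and we may let $c\uparrow1/n$.

Suppose that the claim fails. Then the convex hull of the admissible functions can be separated from the open convex set of continuous functions exceeding $c$ everywhere. By the Riesz representation theorem, there is a Borel probability measure $\mu$ on $\bd F$ with $\int f\,d\mu\le c$ for every admissible $f$.

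Take bases $E_1,\dots,E_n$ as in Theorem~\ref{thm:flags}. The points that are not compatible with $E_i$ form a $\sigma$-compact set, because $-P(E_i)$ is $\sigma$-compact. So the compatible points form a Borel set, and for some $i$ its measure is at least $1/n$. This Borel set contains a compact set $Z$ with $\mu(Z)>c$. The normals at the points of $Z$ form a compact subset of $P(E_i)$, so one vector illuminates $Z$ by Lemma~\ref{lem:lex}(b). Urysohn's lemma now gives an admissible function equal to $1$ on $Z$, a contradiction.

The last assertion follows from Corollary~\ref{cor:poly}.
\end{proof}

\section{An Exponential Gap}

For smooth bodies the ratio $I/\iota$ is only $(d+1)/2$, and for polytopes it is $1$. This suggests the question: \emph{can the bound in Theorem~\ref{thm:upper} be replaced by a polynomial in $d$ and $\iota(F)$?} The next theorem shows that it cannot.

\begin{theorem}\label{thm:lower}
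Let $N\ge2$ and $b\ge2$ be integers, and let $d\ge105\,N^3b\ln b$. Then there is a convex body $F\subset\R^d$ with
$$\iota(F)\le N+1\qquad\text{and}\qquad I(F)\ge\frac{b^{N-1}}{2N^3\ln b}.$$
\end{theorem}

The proof has two parts. We first build a compact family of sets of vectors, indexed by colorings of $[0,1]$ with $N$ colors. Finitely many members can be handled by $N$ vectors, one for each possible first color, but the whole family cannot be handled by few. We then turn this family into normals of a convex body. The link between the moment curve and chains of intervals comes from the theory of weak $\varepsilon$-nets \cite{AKNSS,BMN}. The use of many nearly orthogonal caps is modeled on the spiky ball of \cite{Nas2}.

Throughout the section, put
$$q=\lceil N^2\ln b\rceil,\qquad g=b(q+1),\qquad T=\Big\lfloor\frac{b^{N-1}}{N(q+1)}\Big\rfloor.$$
Since $q+1\le2N^2\ln b$, it suffices to find a body with $\iota(F)\le N+1$ and $I(F)>T$. We assume $T\ge1$, because otherwise a ball will do.

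A \emph{chain} is a sequence $\xi_0<\xi_1<\dots<\xi_g$ in $[0,1]$. Its \emph{gaps} are the $g$ open intervals $(\xi_{j-1},\xi_j)$.

\begin{lemma}\label{lem:chains}
Suppose that $T$ chains are given for each of $N$ colors. Then one can select a gap from every chain so that no point of $[0,1]$ lies in selected gaps of all $N$ colors.
\end{lemma}
\begin{proof}
Spread mass $1$ uniformly over each gap of each chain. This gives an atomless measure of total mass $NTg$. Divide $[0,1]$ into $b^{N-1}$ consecutive closed intervals of equal mass. Each has mass $NTg/b^{N-1}\le b$. Regard these intervals as the leaves of a $b$-ary tree of cells with depths $0,\dots,N-1$, where each cell that is not a leaf is the union of $b$ consecutive children. The \emph{home} of a gap is the smallest cell containing it.

A cell is the home of at most $b$ gaps of a given chain. For a leaf, this follows from the bound on its mass. For any other cell, each such gap contains one of the $b-1$ points separating its children, and the gaps of a chain are disjoint. So the gaps of every chain have at least $q+1$ different homes, and at least $q$ of these have positive depth.

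Give the cells of positive depth independent, uniformly random colors. The probability that some chain has no home of its own color is at most
$$NT(1-1/N)^q\le b^{N-1}e^{-q/N}\le b^{-1}<1.$$
Fix a coloring of the cells for which this does not happen. From each chain, select a gap whose home has the color of the chain. A point of a gap is interior to its home, and a point is interior to at most one cell of each depth $1,\dots,N-1$. Hence it lies in selected gaps of at most $N-1$ colors.
\end{proof}

Let $V$ be the space of real polynomials of degree at most $2g+1$. We equip it with any inner product and identify its elements with linear functionals on $V$. The next lemma uses the standard argument on the zeros of orthogonal polynomials; see \cite[Section 3.3]{Sze}.

\begin{lemma}\label{lem:poly}
For every linear functional $\varphi$ on $V$ there is a chain with the following property. For each of its gaps $\Gamma$, some $p\in V$ with $\|p\|=1$ satisfies $p\ge0$ on $[0,1]\setminus\Gamma$ and $\varphi(p)\le0$.
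\end{lemma}
\begin{proof}
If $\varphi(p)\le0$ for some nonzero $p$ that is nonnegative on $[0,1]$, then any chain works. Otherwise, $(p,p')\mapsto\varphi(pp')$ is an inner product on the polynomials of degree at most $g$. So there is a monic polynomial $\pi$ of degree $g+1$ with $\varphi(\pi p)=0$ whenever $\deg p\le g$.

If $\pi$ changed sign at most $g$ times in $(0,1)$, a nonzero $p$ with $\deg p\le g$ would make $\pi p\ge0$ on $[0,1]$, contradicting $\varphi(\pi p)=0$. Hence $\pi$ has simple zeros $\xi_0<\dots<\xi_g$ in $(0,1)$, and we take these as the chain. The polynomial
$$p(t)=\pi(t)\prod_{l\ne j-1,j}(t-\xi_l)=(t-\xi_{j-1})(t-\xi_j)\prod_{l\ne j-1,j}(t-\xi_l)^2$$
is nonnegative outside $(\xi_{j-1},\xi_j)$ and satisfies $\varphi(p)=0$. It remains to normalize it.
\end{proof}

Put $R=2NT+1$. A \emph{coloring} $z$ consists of numbers $0=t_0\le t_1\le\dots\le t_R=1$ and colors $i_1,\dots,i_R\in\{1,\dots,N\}$. The colorings form a compact metric space $\Omega$. For $z\in\Omega$, define
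$$\Sigma_z=\big\{(p_1,\dots,p_N)\in V^N\ \big|\ \|p_i\|=1\text{ for all }i,\ \ p_{i_l}\ge0\text{ on }[t_{l-1},t_l]\text{ whenever }t_{l-1}<t_l\big\}.$$

\begin{lemma}\label{lem:family}
The sets $\Sigma_z$ are nonempty, and $\{(z,p)\mid z\in\Omega,\ p\in\Sigma_z\}$ is compact. Moreover:
\begin{enumerate}
\item For every finite set $\Omega'\subset\Omega$ there are $N$ vectors in $V^N$ such that, for each $z\in\Omega'$, one of them is positive on $\Sigma_z$.
\item For any $T$ vectors in $V^N$ there is $z\in\Omega$ such that none of them is positive on $\Sigma_z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $\Sigma_z$ contains a tuple of positive constants. If $z_n\to z$, then the colors are eventually the same, and each nondegenerate interval of $z$ is a limit of nondegenerate intervals of the $z_n$. This gives the compactness.

(a) The first nondegenerate interval of any coloring begins at $0$. Choose $s>0$ such that this interval contains $[0,s]$ for all $z\in\Omega'$. If its color is $i$, then the functional $(p_1,\dots,p_N)\mapsto\int_0^sp_i(t)\,dt$ is positive on $\Sigma_z$. There are $N$ such functionals.

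(b) Write the vectors as $(\varphi_{s,1},\dots,\varphi_{s,N})$ for $s=1,\dots,T$. Lemma~\ref{lem:poly} attaches a chain to each $\varphi_{s,i}$, and we give this chain the color $i$. Select gaps $\Gamma_{s,i}$ by Lemma~\ref{lem:chains}. Their endpoints divide $[0,1]$ into at most $R$ closed intervals. Each of these intervals is disjoint from all selected gaps of some color, and we give it that color. After adding degenerate intervals if necessary, we obtain $z\in\Omega$.

By Lemma~\ref{lem:poly}, there are unit polynomials $p_{s,i}$ that are nonnegative on $[0,1]\setminus\Gamma_{s,i}$ and satisfy $\varphi_{s,i}(p_{s,i})\le0$. For each $s$, the tuple $(p_{s,1},\dots,p_{s,N})$ belongs to $\Sigma_z$, and $\sum_i\varphi_{s,i}(p_{s,i})\le0$.
\end{proof}

When the sets $\Sigma_z$ are built into a body, the rest of the boundary must remain easy to illuminate. The following lemma takes care of this.

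\begin{lemma}\label{lem:smooth}
Let $F_0$ be a convex body, and let $X\subset\bd F_0$ be nonempty and compact. Then there is a convex body $F$ with $X\subset F\subset F_0$ such that:
\begin{enumerate}
\item Each $x\in X$ is illuminated by the same vectors in $F$ as in $F_0$.
\item Each $x\in\bd F$ is regular or satisfies $N_F(x)\subset N_F(x')$ for some $x'\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta(y)=\dist(y,\bd F_0)$ and $Y=\{y\in F_0\mid\delta(y)\ge\dist(y,X)^2\}$. The set $Y$ is compact, and $\{y\in Y\mid\delta(y)=0\}=X$. Let $U$ be the union of the closed balls with centers $y\in Y$ and radii $\delta(y)/2$. Then $U$ is compact, and we put $F=\conv U$.

(a) Suppose that $u$ illuminates $x\in X$ in $F_0$. Since $\delta$ is concave on $F_0$, there is $c>0$ with $\delta(x-tu)\ge ct\ge t^2\|u\|^2$ for all small $t>0$. So $x-tu$ is the center of a ball of positive radius in $U$, and $x-tu\in\inte F$. This also shows that $F$ has nonempty interior. The converse follows from $F\subset F_0$.

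(b) Write $x$ as a convex combination, with positive coefficients, of points of $U$. Every normal of $F$ at $x$ is a normal at each of these points. If one of them lies in a ball of positive radius contained in $F$, then the normal is unique. Otherwise they all belong to $X$.
\end{proof}

We are now in a position to construct the body.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: nearly orthogonal discs.} Put $M=3T+1$ and $\kappa=\lceil400\ln M\rceil$. Let $(\cdot|\cdot)$ be the Hermitian product of $\C^\kappa$, whose real part serves as the real inner product. There are unit vectors $c_1,\dots,c_M\in\C^\kappa$ with $|(c_a|c_{a'})|\le1/10$ for $a\ne a'$. Indeed, for independent vectors with random coordinates $\pm\kappa^{-1/2}$, Hoeffding's inequality shows that this fails with probability less than $M^2e^{-\kappa/200}\le1$. Define
$$D_a=\{c_a+v\mid (v|c_a)=0,\ \|v\|\le4/5\}.$$

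We claim that, for fixed $\theta\in\C$ with $|\theta|=1$, a vector $\omega\in\C^\kappa$ is positive on at most three of the sets $\theta D_a$. We may assume that $\|\omega\|=1$. Write $\omega=\alpha\theta c_a+\omega'$ with $(\omega'|c_a)=0$. The minimum of $\la\cdot,\omega\ra$ on $\theta D_a$ is $\operatorname{Re}\alpha-\frac45\sqrt{1-|\alpha|^2}$. If it is positive, then $|(\omega|c_a)|^2=|\alpha|^2>16/41$. For any four indices, however, the sum of the numbers $|(\omega|c_a)|^2$ is at most the largest eigenvalue of the Gram matrix of the four vectors. This eigenvalue is at most $13/10<64/41$, which proves the claim.

\emph{Step 2: the body.} The real dimension of $V^N\times\C^\kappa$ is $2N(g+1)+2\kappa$. Since $g\le2bN^2\ln b$ and $M\le b^N$, this is at most
$$4N^3b\ln b+800N\ln b+2N+2\le105N^3b\ln b\le d.$$
We regard $V^N\times\C^\kappa$ as a subspace of $\R^d$.

Let $\Theta$ be a Cantor set in the unit circle of $\C$. Every nonempty compact metric space is a continuous image of the Cantor set, so there is a continuous map $\theta\mapsto z(\theta)$ of $\Theta$ onto $\Omega$. For $1\le a\le M$ and $\theta\in\Theta$, put
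$$x_{a,\theta}=(0,\theta c_a),\qquad G_{a,\theta}=\Sigma_{z(\theta)}\times\theta D_a.$$
The set $X$ of all points $x_{a,\theta}$ is compact, and by Lemma~\ref{lem:family} so is the union $G$ of all sets $G_{a,\theta}$. Consider the convex body
$$F_0=\{x\in\R^d\mid\|x\|\le2,\ \la\nu,x\ra\le1\text{ for all }\nu\in G\}.$$
Let $\nu\in G_{a',\theta'}$. If $a'\ne a$, then $\la\nu,x_{a,\theta}\ra\le1/10+4/5<1$. If $a'=a$, then $\la\nu,x_{a,\theta}\ra=\operatorname{Re}(\theta'\bar\theta)\le1$, with equality only for $\theta'=\theta$. Thus $x_{a,\theta}\in\bd F_0$, and the constraints active at this point are exactly those with $\nu\in G_{a,\theta}$. It follows that
\begin{equation}\label{lit}
u\text{ illuminates }x_{a,\theta}\text{ in }F_0\iff u\text{ is positive on }G_{a,\theta}.
\end{equation}
The implication from left to right is clear. For the converse, the set $\{\nu\in G\mid\la\nu,u\ra\le0\}$ is compact and contains no active constraint. Hence $\max_{\nu\in G}\la\nu,x_{a,\theta}-tu\ra<1$ for small $t>0$.

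Let $F$ be the body that Lemma~\ref{lem:smooth} gives for $F_0$ and $X$. Then \eqref{lit} holds for $F$ as well.

\emph{Step 3: $I(F)>T$.} Take any $T$ vectors of $\R^d$, and let $(\varphi_s,\omega_s)$ be their orthogonal projections to $V^N\times\C^\kappa$. By Lemma~\ref{lem:family}(b), there is $\theta\in\Theta$ such that no $\varphi_s$ is positive on $\Sigma_{z(\theta)}$. By Step~1 and $M>3T$, there is an index $a$ such that no $\omega_s$ is positive on $\theta D_a$. Then no $(\varphi_s,\omega_s)$ is positive on the product $G_{a,\theta}$. By \eqref{lit}, none of the $T$ vectors illuminates $x_{a,\theta}$.

\emph{Step 4: $\iota(F)\le N+1$.} Let $Z\subset\bd F$ be finite. For each point $x\in Z$ that is not regular, choose $x'\in X$ with $N_F(x)\subset N_F(x')$. By Lemma~\ref{lem:family}(a) and \eqref{lit}, some vectors $u_1,\dots,u_N\in V^N\times\{0\}$ illuminate all these points $x'$, and hence all the points $x$. This remains true after a small perturbation of $u_1$ in $\R^d$. So we may assume that $u_1$ is not orthogonal to the normal at any regular point of $Z$.

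Put $u_{N+1}=-(u_1+\dots+u_N)$. If $\nu$ is the normal at a regular point of $Z$, then the numbers $\la\nu,u_i\ra$ have sum zero and do not all vanish. One of them is therefore positive. Thus $u_1,\dots,u_{N+1}$ illuminate $Z$, and the proof is complete.
\end{proof}

\begin{remark}
The body can be made the unit ball of a norm if the bound on $\iota$ is relaxed to $2N$. Choose $\Theta$ disjoint from $-\Theta$, and replace $G$ and $X$ by $G\cup(-G)$ and $X\cup(-X)$. The active constraints at $x_{a,\theta}$ do not change, and the construction in Lemma~\ref{lem:smooth} preserves central symmetry. In Step~4, use the vectors $\pm u_1,\dots,\pm u_N$.
\end{remark}

\begin{corollary}\label{cor:gap}
\begin{enumerate}
\item For each integer $n\ge3$ there is $c_n>0$ such that, for all large $d$,
$$c_n\frac{d^{\,n-2}}{(\ln d)^{n-1}}\ \le\ \max\{I(F)\mid F\subset\R^d,\ \iota(F)\le n\}\ \le\ 2d^{\,n-1}.$$
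\item For $N\ge2$ and $d\ge146N^3$ there is a convex body $F\subset\R^d$ with
$$I^*(F)\le\iota(F)\le N+1\qquad\text{and}\qquad I(F)\ge2^{N-2}/N^3.$$
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:upper}, and apply Theorem~\ref{thm:lower} with $N=n-1$ and $b=\lfloor d/(105N^3\ln d)\rfloor$. For (b), take $b=2$ in Theorem~\ref{thm:lower} and use Theorem~\ref{thm:frac}.
\end{proof}

\begin{example}
Translate the body in (b) so that $0\in\inte F$, and use its gauge in problem \eqref{P}. For every finite demand set with at least two points, $N+1$ centers give a smaller radius than one center. For the demand region $-F$, by Remark~\ref{rem:region}, fewer than $2^{N-2}/N^3$ centers give no improvement at all.
\end{example}

\section{Conclusions}

The finite illumination number determines, for each gauge, the factor by which the number of centers must grow to force a smaller radius on all finite demand sets. This settles when the solution sets of the generalized $k$-center problem are always compact, and it shows that the worst case is Hadwiger's problem for polytopes. Finite demand sets bound the fractional illumination number without loss. They bound the illumination number only with an exponential loss, which cannot be avoided.

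Two questions remain open. For fixed $n\ge3$, we have not closed the gap between the exponents $n-2$ and $n-1$ in Corollary~\ref{cor:gap}(a). We also do not know whether Hadwiger's conjecture for polytopes implies it for all convex bodies. Corollary~\ref{cor:gap}(b) shows that this cannot be proved by bounding $I(F)$, body by body, by a polynomial in $d$ and $\iota(F)$.

\end{document}
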